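# Entanglement and the Hashing Bound in SPAM-Tolerant Pauli Error Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

When state preparation and measurement (SPAM) are perfect, entanglement saves at most a logarithmic factor in learning the error rates of an $n$-qubit Pauli channel in $\ell_\infty$. Under depolarizing SPAM, O'Donnell and Sharma learn these rates with $\exp(O(n^{1/3}))$ unentangled probes, and give evidence that entanglement cannot remove the $n^{1/3}$. We ask how much entanglement an optimal learner needs.

Let $m_*$ be the number of channel uses required by a learner with an unlimited quantum computer. We show that the best unentangled learner needs $m_*^{\alpha+o(1)}$ uses, where $\alpha=(3(1+r)/(1+3r))^{1/3}$ and $r$ is the SPAM retention parameter. Our main result is a sharp threshold for learners with $an$ ancilla qubits. They achieve $m_*^{1+o(1)}$ if the entropy of the single-qubit SPAM error is below $1+a$ bits, and they need $m_*^{1+\Omega(1)}$ if it is above. In particular, ancillas are unnecessary when the SPAM error rate is below the hashing bound of $18.9\%$, and necessary above it. The lower bound allows arbitrary entangled states, arbitrary measurements, and adaptivity.

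## 1 Introduction

An $n$-qubit *Pauli channel* applies a random Pauli operator drawn from a distribution $\pi$. *Pauli error estimation* is the task of learning $\pi$ to precision $\epsilon$ in $\ell_\infty$. With perfect SPAM, Bell pairs solve it in $O(1/\epsilon^2)$ uses of the channel, and Flammia and O'Donnell [FO21] matched this up to a logarithm using product states. O'Donnell and Sharma [OS25] made the product-state algorithm tolerate depolarizing SPAM, at a cost of $\exp(O(n^{1/3}\ln^{2/3}(1/\epsilon)))$. They also observed that classical lower bounds suggest the same form of cost with entanglement.

One might conclude that entanglement is useless for this task, with or without SPAM. But an unspecified constant in the exponent cannot distinguish $m$ uses from $m^{10}$. We show that entanglement does help once there is SPAM, and we determine how many ancillas are needed to get its full benefit.

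### 1.1 Our result

**Setup: the channel and SPAM.** Let $\mathcal D_t(\rho)=t\rho+(1-t)\frac12I$. This is the one-qubit Pauli channel with error rates
$$N_t=\Big(\tfrac{1+3t}{4},\tfrac{1-t}{4},\tfrac{1-t}{4},\tfrac{1-t}{4}\Big).$$
Write $H(t)$ for the entropy of $N_t$ in bits. As in [OS25], each qubit is depolarized on its way into and out of the unknown channel $\mathcal E$, with known overall retention $r\in(0,1)$. Thus one *use* applies $\mathcal D_r^{\otimes n}\circ\mathcal E$. The learner cannot place gates between this noise and $\mathcal E$. All her other operations are ideal.

**Setup: the learners.** We count the uses needed to learn $\pi$ to precision $\epsilon$, with probability $2/3$, in three adaptive models.

- $m_{\rm prod}$: each round sends in a product state and measures the output arbitrarily.
- $m_k$: each round prepares any state of $n+k$ qubits, sends $n$ of them through the channel, and measures all $n+k$ arbitrarily. Only classical information is kept between rounds.
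- $m_*$: the learner has an unlimited quantum computer and memory.

Clearly $m_*\le m_k\le m_{\rm prod}$. Throughout, $r$ is fixed, $n\to\infty$, and $\ell=\ln(1/\epsilon)$ satisfies $\ell\to\infty$ and $\ell=o(n)$.

**Theorem 1.1.** *Fix $a\ge0$ and let $k=\lfloor an\rfloor$.*

1. *If $H(r)<1+a$, then $m_k=m_*^{1+o(1)}$.*
2. *If $H(r)>1+a$, then $m_k\ge m_*^{1+c-o(1)}$ for some $c=c(r,a)>0$. For $a=0$ one can take $1+c\to3^{1/3}$ as $r\to0$.*

For $a=0$ the threshold is $r\approx0.748$, or a Pauli error probability of about $18.9\%$ per qubit. The second theorem gives the scale of $m_*$ and the cost of using no entanglement at all. Define
$$I_{\rm prod}=\frac1{1-r^2},\qquad I_*=\frac3{(1-r)(1+3r)},\qquad E(I)=\kappa\Big(\frac{9\,n\,\ell^2}{16\,r^2I}\Big)^{1/3}.$$
Here $\kappa>0$ is an absolute constant defined in Section 2.3. Its value cancels from all our comparisons.

**Theorem 1.2.** *We have $\ln m_*\sim E(I_*)$ and $\ln m_{\rm prod}\sim E(I_{\rm prod})$. Hence*
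$$m_{\rm prod}=m_*^{\alpha+o(1)},\qquad\alpha=\Big(\frac{3(1+r)}{1+3r}\Big)^{1/3}.$$
*The probes of [OS25] attain the exponent of $m_{\rm prod}$.*

The power $\alpha$ lies between $1.14$ and $1.45$. So any fixed amount of SPAM gives entanglement an advantage that is superpolynomial in $n/\epsilon$. Below the hashing bound, the whole advantage is available without ancillas. As $r\to0$ we have $\alpha\to3^{1/3}$, so in that limit ancilla-free entanglement recovers none of it.

We do not treat the boundary case $H(r)=1+a$, and we do not determine the exact exponent of $m_k$ above the threshold. Our results concern channel uses, not running time.

### 1.2 The connection with Fisher information, and the difficulty of entangled probes

The numbers $I_{\rm prod}$ and $I_*$ are the Fisher informations, per qubit, that product states and Bell pairs provide about a depolarizing parameter. We show that the cost of learning all of $\pi$ is governed by this one-parameter problem, extended to complex values of the parameter.

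With Bell pairs, the learner needs only the *weight* of the total Pauli error. Below the threshold, a random stabilizer state reveals the whole error, and hence its weight. Above the threshold, counting dimensions shows that the error cannot be decoded. This does not settle the matter, because the weight is only $\log n$ bits, and a well-chosen state might reveal it anyway.

To exclude this, we split the noise as $\boldsymbol e\oplus\boldsymbol x$ and give $\boldsymbol x$ to the learner.[^1] The weight $|\boldsymbol e\oplus\boldsymbol x|$ is then a random hash of $\boldsymbol e$, with seed $\boldsymbol x$. If $\boldsymbol e$ has more entropy than the output can hold, the hash stays uncertain on the scale $\sqrt n$. This strictly lowers the information available.

[^1]: Random variables are in boldface.

### 1.3 Prior work, and our improvements

The previous upper bound is that of [OS25]. The corresponding classical problem is noisy Population Recovery [DRWY12]. De, O'Donnell and Servedio [DOS17] and Polyanskiy, Suresh and Wu [PSW17] determined its exponent up to a constant factor. At that resolution our three models look identical.

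Entanglement is known to give exponential savings for a different task, estimating all Pauli *eigenvalues* [CZSJ22, COZHJ24]. Fisher information was recently used to bound the sample complexity of that task in [KLJ26]. Fujiwara [Fuj01] studied the Fisher information of the depolarizing parameter and found a transition in the best two-qubit input. Remark 3.6 gives a threshold for inputs on many qubits.

We borrow several tools. The reduction to extremal problems for analytic functions comes from [MS13, DOS17, PSW17]. The use of Hellinger distance for linear functionals comes from [DL91, PSW17, PW19]. Decoding random stabilizer codes up to the hashing bound goes back to [BDSW96]. Our converse adapts the pretty good measurement [HW94], the collision argument for hashing against quantum memory [RK05], and dimension counting as in [Nay99].

## 2 Preliminaries

### 2.1 Quantum preliminaries

Pauli operators $\sigma_C$ are indexed by $C\in\{0,1,2,3\}^n$. We write $\oplus$ for their product up to phase, $|C|$ for the number of nonzero coordinates, and $h$ for binary entropy. The $\oplus$-sum of independent draws from $N_s$ and $N_t$ has law $N_{st}$.

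An *experiment* is an input state together with a measurement. We write outcome sets as finite only to simplify notation. Bell pairs turn one use of the channel into one sample from $\pi\oplus N_r^{\otimes n}$. Conversely, such a sample simulates one use, by applying the sampled Pauli. So in the model $m_*$ we may assume that every experiment is a Bell sample.

Let $d_H^2(q,q')=\sum_y(\sqrt{q(y)}-\sqrt{q'(y)})^2$.

**Fact 2.1.** *Suppose $|\pi(0^n)-\pi'(0^n)|>2\epsilon$, and every allowed experiment has outcome laws with $d_H^2\le\eta$ under $\pi$ and $\pi'$. Then at least $1/(9\eta)$ experiments are needed.*

Indeed, each round multiplies the affinity $1-d_H^2/2$ of the transcripts by at least $1-\eta/2$, even adaptively. Total variation distance is at most $d_H$, and it must reach $1/3$.

### 2.2 Recapping the reduction to Population Recovery

Branch-and-prune [FO21, §4.2] learns $\pi$ from $O(n/\epsilon)$ estimates, each to precision $\epsilon/4$, of the probability that $\boldsymbol C\sim\pi$ begins with a given prefix $B$. Repeating each estimate $O(\log(n/\epsilon))$ times and taking medians makes all of them correct with high probability. The total overhead is $\operatorname{poly}(n/\epsilon)$.

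Let $\Lambda(b_0,b_1)$ be the binary channel that outputs $1$ with probability $b_x$ on input $x$. Put
$$V=\frac{b_0(1-b_0)}{(b_1-b_0)^2}.$$
Both standard probes return the bits $1[\boldsymbol C_i\ne B_i]$ passed independently through such a channel.

- The product probes of [OS25, §3] give $(b_0,b_1)=(\frac{1-r}2,\frac12+\frac r6)$.
- Comparing a Bell sample with $B$ gives $(b_0,b_1)=(\frac{3(1-r)}4,\frac{3+r}4)$.

In both cases $V=9/(16r^2I)$, with $I=I_{\rm prod}$ and $I=I_*$ respectively. It remains to estimate the probability of the all-zero input. This task is called *Individual Recovery*.

### 2.3 Complex analysis

Let $\mathbb H=\{\operatorname{Re}z>0\}$ and
$$\psi(z)=\min\{0,(|z|^2-1)/2\}.$$
Let $v$ be the largest subharmonic function on $\mathbb H$ with $v\le\psi$. It exists because $\psi$ is continuous and bounded. For $z\in\mathbb H$ and $\xi\in\mathbb H$, define
$$\Gamma(z,\xi)=\frac1{2\operatorname{Re}\xi}\ln\Big|\frac{z+\bar\xi}{z-\xi}\Big|=\frac1{4\operatorname{Re}\xi}\ln\Big(1+\frac{4\operatorname{Re}z\operatorname{Re}\xi}{|z-\xi|^2}\Big).$$
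Extend it continuously to imaginary $\xi$ by $\Gamma(z,\xi)=\operatorname{Re}z/|z-\xi|^2$. Since $\frac u{1+u}\le\ln(1+u)\le u$, for $|\xi|\le1$ we have
$$\frac{\operatorname{Re}z}{(|z|+1)^2}\le\Gamma(z,\xi)\le\frac{\operatorname{Re}z}{(|z|-1)^2},\tag{1}$$
where the upper bound requires $|z|>1$.

We use the Riesz–Herglotz representation [AG01]. Every nonnegative superharmonic function on $\mathbb H$ is uniquely $c\operatorname{Re}z+\int\Gamma(z,\xi)\,d\lambda(\xi)$, with $c\ge0$ and $\lambda$ a positive measure on $\overline{\mathbb H}$. Moreover, $\lambda$ vanishes on any open set where the function is harmonic.

**Lemma 2.2.** *We have $v=-\int\Gamma(\cdot,\xi)\,d\lambda(\xi)$ for a conjugation-invariant measure $\lambda$ on $\overline{\mathbb H}\cap\{|\xi|\le1\}$, of total mass $\gamma\in(0,\infty)$.*

*Proof.* Let $\omega$ be the harmonic measure of $[-i,i]$ in $\mathbb H$. It is at least $\frac12$ on the unit half-disk. Hence $-\omega\le\psi$, and so $0\le-v\le\omega$. In the representation of $-v$, this forces $c=0$ and confines the boundary mass to $[-i,i]$.

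The function $v$ is harmonic on $\{|z|>1\}$, since otherwise a Poisson modification would increase it while keeping it below $\psi$. The mass is finite by (1), and positive because $v\not\equiv0$. Symmetry follows from uniqueness. ∎

We define $\kappa=(2/\gamma)^{2/3}$.

**Lemma 2.3.** *There are real rational functions $B_L$, with $|B_L|\le1$ on $\mathbb H$, that satisfy the following as $L\to\infty$.*

1. *For fixed $\tau>0$, $\ln|B_L(z)|\le L\psi(z)+o(L)$ uniformly on $\operatorname{Re}z\ge\tau$.*
2. *The ratio $-\ln|B_L(z)|/((\gamma+o(1))L)$ obeys the bounds in (1), with $o(1)$ independent of $z$.*

*Proof.* Choose conjugation-invariant finite multisets $Z_L\subset\mathbb H\cap\{|\xi|\le1\}$ such that
$$\lambda_L=\frac1L\sum_{\xi\in Z_L}2\operatorname{Re}\xi\cdot\delta_\xi\ \longrightarrow\ \lambda\quad\text{weakly.}$$
To do so, approximate $\lambda$ by finitely supported measures, round the multiplicities, and diagonalize.

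Let $B_L=\prod_{\xi\in Z_L}\frac{z-\xi}{z+\bar\xi}$. Then $\ln|B_L|=-L\int\Gamma\,d\lambda_L$, which gives (2). The kernel $\Gamma$ is nonnegative and lower semicontinuous. So $z_L\to z\in\mathbb H$ implies $\limsup\frac1L\ln|B_L(z_L)|\le v(z)\le\psi(z)$. Compactness gives (1) on $|z|\le1$, and it is trivial elsewhere. ∎

**Scales.** Given constants $V$ and $I$ with $V=9/(16r^2I)$, we will choose $L=\Theta(E(I))$ and set $\theta=\sqrt{L/(Vn)}$. Then $\theta\to0$, $L=o(n)$, and $\ln(n/\epsilon)=o(L)$. The definition of $\kappa$ gives
$$\frac{\gamma L\theta}2=\Big(\frac L{E(I)}\Big)^{3/2}\ell.\tag{2}$$

## 3 Information rates of entangled probes

For an experiment $\mathsf X$, let $\mathsf X_t$ be its outcome law when the total noise is $\mathcal D_t^{\otimes n}$. This is a polynomial in $t$, so it makes sense for complex $t$.

**Definition 3.1.** A class of experiments has *information rate at most $I$* if
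$$\sum_y\frac{|\mathsf X_t(y)|^2}{\mathsf X_{t_0}(y)}\le2\exp\big((I+o(1))\,n\,|t-t_0|^2\big)$$
uniformly over the class, whenever $t_0$ is real and $t_0,t\to r$ as $n\to\infty$.

By Cauchy–Schwarz, postprocessing cannot increase the left side. Put $\zeta=t-t_0$. Then $N_t=N_{t_0}\cdot(1+\zeta f)$, where
$$f(0)=\frac3{1+3t_0},\qquad f(1)=f(2)=f(3)=-\frac1{1-t_0}.$$
Under $N_{t_0}$, the function $f$ has mean $0$ and variance $I_*+o(1)$. Also $f(0)-f(1)=\frac43I_*+o(1)$.

**Proposition 3.2.** *Bell samples have information rate at most $I_*$. Product inputs have information rate at most $I_{\rm prod}$.*

*Proof.* For Bell samples the sum equals $(1+|\zeta|^2\mathbb Ef^2)^n$. A pure product input gives an output that is diagonal in a fixed product basis, with independent bits of mean $(1-t)/2$. Any measurement is a postprocessing of these bits, for which the sum equals $(1+|\zeta|^2/(1-t_0^2))^n$. Mixed inputs amount to random choices of pure ones. ∎

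The main result of this section is the following.

**Theorem 3.3.** *Suppose $s\in(r,1)$ and $D\in(0,\frac12)$ satisfy $1+a+h(D)<H(r/s)$. Then experiments with at most $an$ ancillas have information rate at most*
$$I=I_*\Big(1-\tfrac49I_*(1-s)D\Big).$$

The hypothesis forces $r<3/4$, hence $I_*<4$ and $I>0$. We need two lemmas.

**Lemma 3.4.** *Let $\{p(e),\rho_e\}$ be an ensemble with average state $\bar\rho$. With inverses taken on the support, define*
$$\mathcal P(e,e')=p(e)p(e')\operatorname{tr}\big(\rho_e\,\bar\rho^{-1/2}\rho_{e'}\,\bar\rho^{-1/2}\big).$$
*Then $\mathcal P$ is a probability distribution with both marginals $p$. For every measurement $\{M_y\}$, every complex function $\Phi$, and $T=\sum_ep(e)\Phi(e)\rho_e$,*
$$\sum_y\frac{|\operatorname{tr}M_yT|^2}{\operatorname{tr}M_y\bar\rho}\le\mathop{\mathbb E}_{(\boldsymbol e,\boldsymbol e')\sim\mathcal P}\overline{\Phi(\boldsymbol e)}\,\Phi(\boldsymbol e').$$

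*Proof.* The entries of $\mathcal P$ are nonnegative and symmetric, and summing over $e'$ gives $p(e)$. The right side above equals $\|W\|_2^2$, where $W=\bar\rho^{-1/4}T\bar\rho^{-1/4}$.

For $A=\sum_yg_yM_y$ we have $|\operatorname{tr}AT|\le\|\bar\rho^{1/4}A\bar\rho^{1/4}\|_2\|W\|_2$. Also
$$\|\bar\rho^{1/4}A\bar\rho^{1/4}\|_2^2=\sum_{y,y'}\bar g_yg_{y'}\operatorname{tr}(M_y\bar\rho^{1/2}M_{y'}\bar\rho^{1/2})\le\sum_y|g_y|^2\operatorname{tr}M_y\bar\rho,$$
because these traces are nonnegative and symmetric, with row sums $\operatorname{tr}M_y\bar\rho$. Now take $g_y=\overline{\operatorname{tr}M_yT}/\operatorname{tr}M_y\bar\rho$. ∎

**Lemma 3.5.** *Assume the hypothesis of Theorem 3.3, and let $t_0\to r$. Let $\rho$ be any state on $n+k$ qubits, with $k\le an$. Take $p=N_{t_0/s}^{\otimes n}$ and $\rho_e=(\sigma_e\otimes I)\rho(\sigma_e\otimes I)$. Then, uniformly in $\rho$,*
$$\Pr_{\mathcal P}\big[|\boldsymbol e\oplus\boldsymbol e'|\le Dn\big]\le e^{-\Omega(n)}.$$

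*Proof.* Let $u=D/(1-D)<1$. On one qubit,
$$A+u\sum_{j=1}^3\sigma_jA\sigma_j=(1-u)A+2u(\operatorname{tr}A)I.$$
Expand the $n$th tensor power of this map. It writes $\sum_eu^{|e\oplus e'|}\rho_e$ as a nonnegative combination of partial traces of $\rho_{e'}$, tensored with identities. Each such operator has norm at most $1$, and the coefficients sum to $(1+u)^n$. Therefore
$$\Big\|\sum_{e:\,|e\oplus e'|\le Dn}\rho_e\Big\|\le u^{-Dn}(1+u)^n=2^{nh(D)}.$$

Fix $H'$ with $1+a+h(D)<H'<H(r/s)$. By Hoeffding's inequality, $p(\boldsymbol e)\le2^{-nH'}$ except with probability $e^{-\Omega(n)}$.

We can write $\mathcal P(e,e')=p(e)\operatorname{tr}(\rho_eR_{e'})$, where $R_{e'}=p(e')\bar\rho^{-1/2}\rho_{e'}\bar\rho^{-1/2}$. These operators are positive and sum to a projector, so their traces sum to at most $2^{n+k}$. Hence the close pairs with $p(e)\le2^{-nH'}$ have total mass at most
$$2^{-nH'}\cdot2^{n+k}\cdot2^{nh(D)}=e^{-\Omega(n)}.\qquad∎$$

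*Proof of Theorem 3.3.* Take $p$ and $\rho_e$ as in Lemma 3.5, with $\rho$ the input state. Draw $\boldsymbol e\sim p$ and, independently, $\boldsymbol x\sim N_s^{\otimes n}$. Then $\boldsymbol e\oplus\boldsymbol x\sim N_{t_0}^{\otimes n}$.

Let $\phi=1+\zeta f$ and $\Phi(C)=\prod_i\phi(C_i)$. Put
$$T_x=\mathbb E_{\boldsymbol e}\,\Phi(\boldsymbol e\oplus x)\rho_{\boldsymbol e},\qquad M_y^x=(\sigma_x\otimes I)M_y(\sigma_x\otimes I).$$
Then $\mathsf X_t(y)=\mathbb E_{\boldsymbol x}\operatorname{tr}M_y^{\boldsymbol x}T_{\boldsymbol x}$ and $\mathsf X_{t_0}(y)=\mathbb E_{\boldsymbol x}\operatorname{tr}M_y^{\boldsymbol x}\bar\rho$. Apply Cauchy–Schwarz over $\boldsymbol x$, and then Lemma 3.4 for each $x$. Since $\mathcal P$ does not depend on $x$, we get
$$\sum_y\frac{|\mathsf X_t(y)|^2}{\mathsf X_{t_0}(y)}\le\mathop{\mathbb E}_{\mathcal P}\prod_{i=1}^nK(\boldsymbol e_i,\boldsymbol e_i'),\qquad K(j,j')=\mathop{\mathbb E}_{\boldsymbol x\sim N_s}\overline{\phi(j\oplus\boldsymbol x)}\,\phi(j'\oplus\boldsymbol x).\tag{3}$$

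Consider $j\ne j'$. A Gram determinant is unchanged when one vector is subtracted from the other. Hence
$$K(j,j)K(j',j')-|K(j,j')|^2=|\zeta|^2\Big(\operatorname{Var}\big[f(j\oplus\boldsymbol x)-f(j'\oplus\boldsymbol x)\big]+O(|\zeta|)\Big).$$
The difference inside the variance is $(f(0)-f(1))(1[\boldsymbol x=j]-1[\boldsymbol x=j'])$. Its second factor has variance $(1-s)/2$ if $j,j'\ne0$, and $(1-s)(1+2s)/2$ otherwise. So the variance is at least $2c_1-o(1)$, where $c_1=\frac49I_*^2(1-s)$. As $K(j,j)=1+O(|\zeta|)$, we obtain
$$|K(j,j')|\le\sqrt{K(j,j)K(j',j')}\;e^{-(c_1-o(1))|\zeta|^2}.$$

Let $Z(e)=\prod_iK(e_i,e_i)$. Then $\mathbb EZ(\boldsymbol e)=(1+|\zeta|^2\mathbb Ef^2)^n$, and $Z\le e^{o(n)}$ everywhere. By Cauchy–Schwarz, pairs at distance more than $Dn$ contribute at most
$$\exp\big((I_*-c_1D+o(1))\,n\,|\zeta|^2\big)$$
to (3). By Lemma 3.5, the other pairs contribute at most $e^{o(n)}e^{-\Omega(n)}=o(1)$. Finally, $I_*-c_1D=I$. ∎

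**Remark 3.6.** The same threshold holds for ordinary Fisher information. Take $t_0=r$, and replace $\Phi$ by the score $\Sigma(C)=\sum_if(C_i)$. The argument bounds the Fisher information of any experiment by
$$nI_*-\tfrac12\mathbb E\big(\Sigma(\boldsymbol e\oplus\boldsymbol x)-\Sigma(\boldsymbol e'\oplus\boldsymbol x)\big)^2\le(I+o(1))\,n.$$
If instead $H(r)<1+a$, the experiment in Section 4.2 recovers the error except with exponentially small probability. Its Fisher information is therefore $(1-o(1))nI_*$.

## 4 Individual Recovery from censored weights

A decoder works only for errors of low weight. We therefore give an Individual Recovery algorithm that never looks at high weights.

### 4.1 The estimator

**Proposition 4.1.** *Fix $0<b_0<b_1<1$ and $\beta>b_0$, and define $I$ by $V=9/(16r^2I)$. Suppose the learner sees the Hamming weight $\boldsymbol W$ of the output of $\Lambda(b_0,b_1)$ when $\boldsymbol W\le\beta n$, and otherwise sees only $\bot$. Then $\exp((1+o(1))E(I))$ samples suffice for Individual Recovery to precision $\epsilon/4$, with probability $3/4$.*

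*Proof.* Fix $\tau>0$ and let $L=(1+\tau)E(I)$. Let $p$ be the law of the input weight, and let $pA$ be the law of the observation.

Draw $m=\lceil16ne^L\rceil$ samples, with empirical law $\hat q$. Choose a probability vector $\hat p$ minimizing $d_H(\hat q,\hat pA)$, and output $\hat p_0$. We have $\mathbb E\,d_H^2(\hat q,pA)\le\mathbb E\,\chi^2(\hat q\,\|\,pA)\le n/m$. By Markov's inequality and the triangle inequality, with probability $3/4$,
$$d_H^2(pA,\hat pA)\le e^{-L}.$$
Assume this holds, and put $Q(w)=\sum_j(p_j-\hat p_j)w^j$. We must bound $|Q(0)|$.

For an output string $y$, let
$$F_w(y)=\prod_i\Big(1+(w-1)\frac{y_i-b_0}{b_1-b_0}\Big).$$
This depends only on the weight of $y$. With $V_1=b_1(1-b_1)/(b_1-b_0)^2$, an input of weight $j$ gives
$$\mathbb EF_w=w^j,\qquad\mathbb E|F_w|^2=(1+V|w-1|^2)^{n-j}\,(|w|^2+V_1|w-1|^2)^j.$$

For a large constant $C_1$, map $\mathbb H$ into the unit disk by
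$$w(z)=(1-C_1\theta^2)\,\frac{1-\theta z/2}{1+\theta z/2}.$$
For $|z|\le1$ we have $|w-1|\le\theta(|z|+C_1\theta)\le2\theta$. If $C_1\ge8V_1$, it follows that
$$\mathbb E|F_w|^2\le\exp\big(Vn|w-1|^2-C_1\theta^2j/2\big)\le\exp\big(4L-C_1\theta^2j/2\big).$$

We claim that replacing $F_w$ by $0$ on $\{\boldsymbol W>\beta n\}$ changes its mean by at most $e^{-L}$. If $j\le(\beta-b_0)n/2$, this event has probability $e^{-\Omega(n)}$, and Cauchy–Schwarz applies. For larger $j$, the second moment is at most $e^{-2L}$ once $C_1$ is large enough.

For any function $F$ and laws $q,q'$, Cauchy–Schwarz gives
$$|\mathbb E_qF-\mathbb E_{q'}F|^2\le2d_H^2(q,q')\,\big(\mathbb E_q|F|^2+\mathbb E_{q'}|F|^2\big).$$
Applying this to the censored $F_w$ yields
$$|Q(w(z))|\le4\exp\big(-L/2+Vn|w-1|^2/2\big)\qquad(|z|\le1).$$

Also $|Q|\le2$ on the unit disk. So the subharmonic function $U(z)=\frac1L\ln|Q(w(z))/4|$ satisfies $U(z)\le\varrho^2\psi(z/\varrho)$ on $\mathbb H$, for some $\varrho=1-O(\theta)$. By maximality of $v$, we have $U(z)\le\varrho^2v(z/\varrho)$.

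Now evaluate at $z=2/\theta$, where $w=0$. Lemma 2.2 and equations (1) and (2) give
$$\ln|Q(0)/4|\le-(1-o(1))\,\gamma L\theta/2=-\big((1+\tau)^{3/2}-o(1)\big)\ell.$$
Thus $|Q(0)|\le\epsilon/4$ for large $n$. Since $\tau$ was arbitrary, the proposition follows. ∎

### 4.2 The three algorithms

Apply Proposition 4.1 to the two channels of Section 2.2, padding short prefixes with simulated outputs for input $0$. This gives
$$\ln m_{\rm prod}\le(1+o(1))E(I_{\rm prod}),\qquad\ln m_*\le(1+o(1))E(I_*).\tag{4}$$

**Proposition 4.2.** *If $H(r)<1+a$ and $k=\lfloor an\rfloor$, then $\ln m_k\le(1+o(1))E(I_*)$.*

*Proof.* Let $b_0=3(1-r)/4$, so that $H(r)=h(b_0)+b_0\log_23$. Choose $\beta\in(b_0,\frac34)$ with $h(\beta)+\beta\log_23<1+a$.

Consider a prefix $B$ of length $n'\ge n/3$. Prepare a uniformly random stabilizer state on the first $n'$ qubits and the $k$ ancillas, use the channel, and measure the stabilizer generators. This reveals the syndrome of the total error $C$ on those $n'$ qubits.

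Any fixed error $C'\ne C$ has the same syndrome with probability at most $2^{-(n'+k)}$. The ball of radius $\beta n'$ around $B$ has at most $2^{n'(h(\beta)+\beta\log_23)}$ elements. So, except with probability $e^{-\Omega(n)}$, no element of the ball other than $C$ has that syndrome. Searching the ball then returns $|C\oplus B|$ if it is at most $\beta n'$, and $\bot$ otherwise.

This is a censored Bell sample. Only $e^{o(n)}$ samples are used, so the simulation error is negligible and Proposition 4.1 applies.

For prefixes shorter than $n/3$, use product probes and pad to length $\lceil n/3\rceil$. The resulting exponent is at most $(1+o(1))E(3I_{\rm prod})$. This suffices because $3I_{\rm prod}\ge I_*$. ∎

## 5 Lower-bounding the number of channel uses

### 5.1 Statement of the main bound

**Theorem 5.1.** *If a class of experiments has information rate at most $I$, then any adaptive learner restricted to that class needs $\exp((1-o(1))E(I))$ experiments, even to estimate $\pi(0^n)$.*

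**Setup for the proof.** Fix a small $\tau>0$. Let $V=9/(16r^2I)$ and $L=(1-5\tau)^{2/3}E(I)$. By (2),
$$\ell_0:=\gamma L\theta/2=(1-5\tau)\ell.$$
We build a signed mixture of depolarizing channels that changes $\pi(0^n)$ noticeably. We then show that it is almost invisible to any statistic whose mean grows slowly at complex depolarizing parameters.

### 5.2 Key lemmas

**Lemma 5.2.** *For large $n$ there is a real signed measure $\nu$ on $[0,\infty)$ with the following properties. Write*
$$\hat\nu(z)=\int e^{-Lz\xi}\,d\nu(\xi),\qquad c_j=\int\Pr[\operatorname{Poisson}(L\xi/\theta)=j]\,d\nu(\xi).$$

1. *$|\nu|([X,\infty))\le e^{-\tau LX+o(L)}$ for all $X\ge0$.*
2. *$|\hat\nu(z)|\le e^{L(\psi(z)+3\tau)}$ for $\operatorname{Re}z\ge0$.*
3. *$\sum_jc_j=0$, $\ |c_0|>2\epsilon\|c\|_1$, and $\|c\|_1\ge e^{-o(L)}$.*

*Proof.* Define
$$R(\zeta)=\frac{\zeta^2}{(1+\zeta)^4}\,B_L(\zeta/\theta+2\tau).$$
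On $\operatorname{Re}\zeta\ge-\tau\theta$, this function is analytic and bounded by $|\zeta|^2/|1+\zeta|^4$. By Laplace inversion, $R(\zeta)=\int_0^\infty e^{-\zeta x}\mu(x)\,dx$ for a real $\mu$ with $|\mu(x)|\le O(1)e^{-\tau\theta x}$.

Let $\nu$ be the image of $\mu(x)\,dx$ under $\xi=\theta x/L$. This gives property 1, along with
$$\hat\nu(z)=R(\theta z),\qquad\sum_jc_jw^j=R(1-w).$$
Property 2 follows from Lemma 2.3(1), since $\psi$ is $1$-Lipschitz.

We have $\sum_jc_j=R(0)=0$. Lemma 2.3(2) gives $|c_0|=|R(1)|\ge e^{-(2+o(1))\ell_0}$, so $\|c\|_1\ge e^{-o(L)}$. It remains to bound $\|c\|_1$ from above.

Suppose $\operatorname{Re}(1/\zeta)\ge(1-\tau)/2$. Put $z=\zeta/\theta+2\tau$ and $u=|\zeta|/\theta$. For large $n$,
$$\frac{\operatorname{Re}z}{(|z|+1)^2}\ge\frac{(1-\tau)\theta u^2/2+2\tau}{(u+2)^2}\ge(1-2\tau)\frac\theta2.$$
For the last inequality, use the first term of the numerator when $u\ge4/\tau$, and the second term otherwise. Lemma 2.3(2) now gives $|B_L(z)|\le e^{-(1-3\tau)\ell_0}$ in this region.

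The disk $|1-\zeta|\le1$ corresponds to $\operatorname{Re}(1/\zeta)\ge\frac12$. There, Cauchy's estimate in the variable $1/\zeta$, with radius $\tau/2$, gives
$$\Big|\frac d{d\zeta}B_L(\zeta/\theta+2\tau)\Big|\le\frac2{\tau|\zeta|^2}\,e^{-(1-3\tau)\ell_0}.$$
The factor $\zeta^2$ in $R$ cancels this singularity. So $|R|$ and $|R'|$ are $O(1/\tau)e^{-(1-3\tau)\ell_0}$ on the disk. By Cauchy–Schwarz and Parseval, $\|c\|_1\le|c_0|+2\sup|R'|$. Therefore
$$|c_0|/\|c\|_1\ge e^{-(1+4\tau)\ell_0}\ge\epsilon^{1-\tau}>2\epsilon.\qquad∎$$

**Lemma 5.3.** *There is a constant $M=M(\tau)$ with the following property. Suppose $G$ is entire, $|G|\le e^{o(L)}$ on $[0,\infty)$, and*
$$|G(\xi)|\le\exp\big(L\operatorname{dist}(\xi,[0,\infty))^2/2+o(L)\big)\qquad(|\xi|\le M).$$
*Then $|\int G\,d\nu|\le e^{-L/2+7\tau L}$ for large $n$.*

*Proof.* We truncate, write $G$ as a Gaussian convolution, and move the Gaussian onto $\nu$.

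*Truncation.* Put $X=1/\tau$, and let $\nu_1$ be the restriction of $\nu$ to $[0,X]$. The remainder has mass at most $e^{-L+o(L)}$. Since $\psi\ge-\frac12$, we get $|\hat\nu_1(z)|\le e^{L(\psi(z)+4\tau)}$ for $\operatorname{Re}z\ge0$.

Take $M\ge16X$, and let $P$ be the Taylor polynomial of $G$ at $0$ of degree $\lfloor M^2L\rfloor$. Cauchy's estimate at radius $\sqrt{d/L}$ bounds its $d$th coefficient by $e^{o(L)}(eL/d)^{d/2}$. Since $(eu/d)^d\le e^u$, it follows that
$$|P(\xi)|\le e^{L|\xi|^2/2+o(L)}\qquad(\xi\in\mathbb C).\tag{5}$$
Cauchy's estimate at radius $M$ gives $|G-P|\le e^{-L}$ on $|\xi|\le M/e$. So it suffices to bound $\int P\,d\nu_1$.

*Deconvolution.* Let $\boldsymbol Z$ be a centered Gaussian of variance $(1-\tau)/L$, with density $\varphi$. Put $g(y)=\mathbb EP(y+i\boldsymbol Z)$. The mean value property gives $P=g*\varphi$. Hence
$$\int P\,d\nu_1=\int_{\mathbb R}g(y)\Delta(y)\,dy,\qquad\Delta=\nu_1*\varphi.$$

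We can write $g(y)$ as an integral of $P(\xi)\exp\big(\frac{L(\xi-y)^2}{2(1-\tau)}\big)$ along the line $\operatorname{Re}\xi=y$. Shift this line to $\operatorname{Re}\xi=y/2$ and use (5). This gives
$$|g(y)|\le\exp\Big(\frac{Ly^2}{4(1-\tau)}+o(L)\Big)\qquad(y\in\mathbb R).\tag{6}$$

For $0\le y\le4X$ we have the better bound $|g(y)|\le e^{o(L)}$. Indeed, for $|u|\le M/4$ the hypothesis on $G$ gives $|P(y+iu)|\le e^{Lu^2/2+o(L)}$. For $|u|>M/4$, (5) bounds the integrand by $\exp(8LX^2-\tau Lu^2/2+o(L))$. This is negligible once $M$ is large in terms of $\tau$.

*Bounding $\Delta$.* For any $t\ge0$, Laplace inversion along $z=t+i\vartheta$ gives
$$\Delta(y)=\frac L{2\pi}\int_{\mathbb R}\hat\nu_1(z)\,e^{L(1-\tau)z^2/2+Lzy}\,d\vartheta.$$
Use $\psi(z)\le(1-2\tau)(|z|^2-1)/2$, and take $t=y_-/(2-3\tau)$ with $y_-=\max\{-y,0\}$. We get
$$|\Delta(y)|\le\exp\Big(-\frac L2+6\tau L-\frac{Ly_-^2}{4-6\tau}\Big).$$
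Together with the bounds on $g$, this gives $\int_{-\infty}^{4X}|g\Delta|\le e^{-L/2+6\tau L+o(L)}$.

For $y\ge4X$, the support of $\nu_1$ gives $|\Delta(y)|\le\exp\big(-\frac{9Ly^2}{32(1-\tau)}+o(L)\big)$. By (6), this range contributes at most $e^{-L}$. ∎

### 5.3 Completing the proofs

*Proof of Theorem 5.1.* Define a Pauli error law $\pi_j$ as follows. Mark $j$ positions, chosen uniformly with replacement, and put an independent uniform non-identity Pauli on each marked qubit. Then $\pi_j(0^n)=1[j=0]$.

If $j$ is Poisson with mean $L\xi/\theta$, the qubits are marked independently, each with probability $1-e^{-L\xi/(\theta n)}$. Including SPAM, the total noise is then $\mathcal D_{t(\xi)}^{\otimes n}$, where
$$t(\xi)=r\Big(1-\tfrac43\big(1-e^{-L\xi/(\theta n)}\big)\Big).$$

Let $\bar\pi$ choose a uniform weight in $\{0,\dots,n\}$ and then a uniform Pauli string of that weight. Each of the Poisson mixtures above is pointwise at most $(n+1)\bar\pi$. With $c=c^+-c^-$ from Lemma 5.2, define
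$$\pi^\pm=\tfrac12\bar\pi+\frac1{\|c\|_1}\sum_jc_j^\pm\pi_j.$$
These are probability distributions, and $|\pi^+(0^n)-\pi^-(0^n)|>2\epsilon$.

Fix an experiment $\mathsf X$ in the class. Let $q^\pm$ and $\bar q$ be its outcome laws under $\pi^\pm$ and $\bar\pi$. Since $q^++q^-\ge\bar q$,
$$d_H^2(q^+,q^-)\le\sum_y\frac{(q^+(y)-q^-(y))^2}{\bar q(y)}=\max_{\mathbb E_{\bar q}g^2\le1}\big(\mathbb E_{q^+}g-\mathbb E_{q^-}g\big)^2.$$
For such a $g$, put $G(\xi)=\sum_yg(y)\mathsf X_{t(\xi)}(y)$. This function is entire, and
$$\mathbb E_{q^+}g-\mathbb E_{q^-}g=\frac1{\|c\|_1}\int G\,d\nu.$$

For every real $\xi_0\ge0$, the second moment of $g$ under $\mathsf X_{t(\xi_0)}$ is at most $n+1$. In particular, $|G|\le\sqrt{n+1}$ on $[0,\infty)$.

Now let $|\xi|\le M$, and let $\xi_0$ be the nearest point of $[0,\infty)$. Since $L/(\theta n)=V\theta\to0$, both $t(\xi)$ and $t(\xi_0)$ tend to $r$, and
$$In\,|t(\xi)-t(\xi_0)|^2=(1+o(1))\,L\,|\xi-\xi_0|^2.$$
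Cauchy–Schwarz and Definition 3.1 therefore verify the hypotheses of Lemma 5.3.

We conclude that $d_H^2(q^+,q^-)\le e^{-(1-15\tau)L}$, uniformly over the class. Apply Fact 2.1 and let $\tau\to0$. ∎

*Proof of Theorem 1.2.* The upper bounds are (4). The lower bounds follow from Proposition 3.2 and Theorem 5.1. The ratio of the two exponents is $(I_*/I_{\rm prod})^{1/3}=\alpha$. ∎

*Proof of Theorem 1.1.* Part 1 follows from Proposition 4.2 and Theorem 1.2.

For part 2, suppose $H(r)>1+a$. By continuity, the hypothesis of Theorem 3.3 holds for $s$ close to $1$ and $D$ close to $0$. Theorems 5.1 and 1.2 then give the claim with
$$1+c=\Big(1-\tfrac49I_*(1-s)D\Big)^{-1/3}>1.$$

Finally, let $a=0$ and $r\to0$, and take $s=\sqrt r$. Then $H(r/s)\to2$, so we may take $D\to\frac12$. Since $I_*\to3$, we obtain $1+c\to(1-\frac23)^{-1/3}=3^{1/3}$. ∎
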